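# A Universal Labeling Policy for Semi-Supervised Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a sequence model trained on partially labeled data depends on which tokens are labeled, and the best choice depends on the unknown parameter. We show that one policy is nearly best for all models at once: draw $j$ uniformly from $\{1,\dots,k\}$ and label every $j$-th token from a random start. For every HMM, Boltzmann chain and linear-chain CRF, at every parameter and sequence length, its Fisher information matrix dominates that of every policy that labels each token with probability at most $1/k$. It spends at most $1+\frac12+\dots+\frac1k$ times their budget, and for long sequences no smaller factor is possible. The overhead stays logarithmic on trees. On grids of dimension $d\ge2$, the fraction of labels needed for the same guarantee is of order $k^{-1/d}$.

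## 1 Introduction

In semi-supervised structured prediction, an annotator may label part of a sequence and leave the rest unlabeled. Dillon, Balasubramanian and Lebanon [4] formalized this choice as a stochastic labeling policy and derived the asymptotic variance of the resulting estimator. That variance involves the true parameter $\theta_0$, so they proposed to select a policy after a pilot round of labeling.

A corpus, however, is often annotated once and then used for many models, some not yet designed. It is therefore natural to seek a policy that is good without reference to $\theta_0$, the features or the loss. We consider the following questions.

*Q1: Universality (sequences).* Is there one inexpensive policy that is at least as accurate as every policy of a given labeling rate, in every chain model?

*Q2: Cost (sequences).* How many labels must such a policy use?

*Q3: Universality (graphs).* Which other dependency graphs admit one?

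*Q4: Cost (grids).* What does it cost for image-like data?

*Q5: Tradeoff.* What accuracy can be guaranteed if no extra labels may be bought?

*Q6: Practical Algorithms.* What if the rates vary with the token and the input, or only the total budget is fixed?

Our main result answers Q1 and Q2 (Propositions 3 and 4). At rate $1/k$, the optimal overhead for long sequences is exactly the harmonic number $H_k$. The upper bound is a matrix inequality with no error term, and it assumes neither stationarity nor mixing. It rests on an inequality comparing any $k$ disjoint sets of tokens with arithmetic progressions of steps $1,\dots,k$.

## 2 Related Work

Ning et al. [13] compare partial and complete annotation using experiments and the mutual information between a structure and its annotation. Krause and Guestrin [9] optimize the choice of observations in a known chain model. For classification, Setoudehtazangi and McLachlan [15] characterize the asymptotically optimal acquisition rule and attain it with a pilot sample.

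The closest work is that of Liang and Liu [10] on sampling a two-state Markov process. They write the Fisher information as a sum over sampling gaps, compute the best schedule for a known parameter, and recommend random gaps when it is unknown. We use the same decomposition. Comparing designs in the matrix order is classical [14], and logarithmic losses from hedging over scales are familiar in maximin design for particular regression models [2]. Systematic sampling has long been studied for estimating population means [3, 12].

The translation-invariant prototype of Proposition 2 is the known inequality $a_k\le\sum_{j\le k}a_j/j$ for subadditive sequences [1]. Our proof tracks ranks in the way used to encode juggling patterns [5]. For general graphs we borrow nested dissection [6] and the secret sharing scheme of [8].

To our knowledge, no earlier result compares one partial labeling policy with all others uniformly over chain models, or determines the cost of doing so.

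## 3 Universal Labeling Policies

Let $X$ be an observed input and $Y=(Y_1,\dots,Y_m)$ a sequence of labels from finite sets. A *chain model* is a smooth family $p_\theta(X,Y)>0$, with finite Fisher information, in which $Y$ is a Markov chain given $X$. Its transitions may depend arbitrarily on the position and on all of $X$.

A *policy* $\wp$ is the law of a random set $S\subseteq[m]=\{1,\dots,m\}$, drawn independently of the data. Its *cost* is $E|S|$. It has *rate* $\lambda\in(0,1]$ if $P(t\in S)\le\lambda$ for all $t$. Given $n$ independent sequences, $\hat\theta_n$ maximizes $\sum_i\log p_\theta(Y^{(i)}_{S^{(i)}},X^{(i)})$. Put
$$I(S)=\operatorname{Var}_{\theta_0}\nabla\log p_{\theta_0}(Y_S,X),\qquad \Sigma(\wp)=E_{S\sim\wp}\,I(S).$$
Under identifiability and the usual regularity conditions, $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically $N(0,\Sigma(\wp)^{-1})$ [4, Proposition 4]. Our proofs concern $\Sigma$ itself and do not use this limit.

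We have $I(S)=I(\emptyset)+E\,I(S\mid X)$, where $I(S\mid x)$ is the information in $p_\theta(Y_S\mid x)$. For a CRF the first term is dropped, and nothing below changes. Random lengths are handled by conditioning on $m$. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Definition 1.** Let $0<\varepsilon\le1$. A policy $\wp'$ is *$\varepsilon$-universal at rate $\lambda$* if $\Sigma(\wp')\succeq\varepsilon\,\Sigma(\wp)$ for every policy $\wp$ of rate $\lambda$, every chain model and every $\theta_0$. It is *universal* if this holds with $\varepsilon=1$.

The competitor $\wp$ may be tuned to the model and to $\theta_0$. Some constraint on individual tokens is necessary. All the information might sit at one token, so only full labeling dominates every policy of cost 1. Section 9 removes this constraint for stationary HMMs.

The *gaps* of $S$ are the pairs $(s,t)$ of consecutive elements of $S\cup\{0,m+1\}$. A gap has length $t-s$, and it is *inner* if $s,t\in S$.

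**Definition 2.** A real function $F$ on the subsets of $[m]$ is a *chain functional* if it is nondecreasing under inclusion and, for some $f$,
$$F(S)=\sum_{(s,t)\text{ a gap of }S}f(s,t).$$

**Proposition 1.** *In a chain model, $v^\top I(S\mid x)v$ and $v^\top I(S)v$ are chain functionals for every vector $v$. So is $\mathrm{KL}(p_{\theta_0}(Y_S,X)\,\|\,p_\theta(Y_S,X))$, when finite.*

*Proof.* Let $Y_0$ and $Y_{m+1}$ be constants. Then $p_\theta(Y_S\mid x)$ is the product of $p_\theta(Y_t\mid Y_s,x)$ over the gaps. The score of each factor has mean zero given $Y_0,\dots,Y_s$, so the variances add. For $S\subseteq S'$, the score of $Y_S$ is a conditional expectation of the score of $Y_{S'}$, which gives monotonicity.

Averaging over $x$ preserves both properties, and a constant can be absorbed into $f(0,\cdot)$. For the divergence, use the chain rule and the data processing inequality. ∎

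## 4 A1: Universality (Sequences)

For $j\le m$, let $P_j=\{a,a+j,a+2j,\dots\}\cap[m]$ with $a$ uniform on $[j]$. For $j>m$, let $P_j=\emptyset$.

**Definition 3.** The *harmonic policy* $\wp_\lambda$ draws $U$ uniformly from $(0,1)$ and labels $P_J$, where $J=\lceil U/\lambda\rceil$.

Let $H(\cdot)$ be the piecewise linear interpolation of $H_k=\sum_{j\le k}1/j$, and set
$$N=\min(m,1/\lambda).$$
The harmonic policy labels each token with probability $\sum_{j\le m}P(J=j)/j=\lambda H(N)$.

We first treat competitors that choose uniformly among $k$ disjoint sets. The idea is to enlarge these sets at random until, on average, they have exactly the gaps of $P_1,\dots,P_k$.

**Proposition 2.** *If $F$ is a chain functional and $S_1,\dots,S_k\subseteq[m]$ are pairwise disjoint, then*
$$\sum_{c=1}^kF(S_c)\le\sum_{j=1}^kE\,F(P_j).$$

*Proof.* If $k>m$, at least $k-m$ of the sets are empty and cancel against the terms with $j>m$. So assume $k\le m$. Color the positive integers with $k$ colors so that the elements of $S_c$ have color $c$ and every color occurs infinitely often.

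*Ranks.* For $t\ge0$, order the colors by their first occurrence strictly after $t$, and let $r_t(c)\in[k]$ be the rank of $c$. In passing from $t-1$ to $t$, the ranks change as follows.

- The color of $t$ moves from rank 1 to some rank $g_t$.
- A color of rank $h$ with $2\le h\le g_t$ moves to rank $h-1$.
- A color of rank $h>g_t$ keeps its rank.

*Enlargement.* For each color $c$, construct a random increasing sequence $T_c$ starting at 0. From a point $t\ge1$ with $r_{t-1}(c)>g_t$, it jumps forward by $r_t(c)$. From any other point $t\ge0$, it jumps by a fresh uniform element of $[r_t(c)]$.

We claim that for every $t\ge0$, the distance from $t$ to the first point of $T_c$ strictly after $t$ is uniform on $[r_t(c)]$. This holds for $t=0$. Suppose it holds for $t-1$, and put $h=r_{t-1}(c)$. Then
$$P(t\in T_c)=1/h. \tag{1}$$
Also, for each $j\in[h-1]$, the sequence jumps over $t$ and lands at $t+j$ with probability $1/h$. There are three cases.

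- If $h=1$, the sequence visits $t$ and its next jump is uniform on $[r_t(c)]$.
- If $2\le h\le g_t$, each distance $j\in[h-1]$ has probability $\frac1h+\frac1{h(h-1)}=\frac1{h-1}$.
- If $h>g_t$, the jump from $t$ supplies the remaining distance $h$, with probability $1/h$.

This proves the claim. When $t$ has color $c$ we have $h=1$, so (1) gives $S_c\subseteq T_c$ almost surely.

*Counting jumps.* Fix $t\ge1$. By (1), for $j\le g_t$ the expected number of colors that jump from $t$ to $t+j$ is
$$\frac1{g_t}+\sum_{h=j+1}^{g_t}\frac1{h(h-1)}=\frac1j.$$
For $g_t<j\le k$, only the color of rank $j$ contributes, and the expected number is again $1/j$. No jump is longer than $k$. The expected number of jumps from 0 to $j$ is $\sum_{h=j}^k1/h$.

The $k$ sequences $0,a,a+h,a+2h,\dots$, with $h\in[k]$ and $a$ uniform on $[h]$, have exactly the same expected jump counts. For any infinite increasing sequence $T$ starting at 0, the value $F(T\cap[m])$ is the sum of $f(s,\min(t,m+1))$ over its jumps $s\to t$ with $s\le m$. Hence
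$$\sum_cF(S_c)\le\sum_cE\,F(T_c\cap[m])=\sum_{h=1}^kE\,F(P_h).\qquad∎$$

**Proposition 3.** *For every policy $\wp$ of rate $\lambda$ and every chain functional $F$, we have $E_\wp F\le E_{\wp_\lambda}F$. In particular, in every chain model and at every $\theta_0$,*
$$\Sigma(\wp)\preceq\Sigma(\wp_\lambda).$$
*Thus $\wp_\lambda$ is universal at rate $\lambda$, with cost $\lambda mH(N)$.*

*Proof.* Let $k=\lfloor1/\lambda\rfloor$. Consider the directed graph on $\{0,\dots,m+1\}$ with an arc $(s,t)$ for each $s<t$. The numbers
$$\lambda^{-1}P\big((s,t)\text{ is a gap of }S\big),\qquad S\sim\wp,$$
form a flow from 0 to $m+1$. Its value $1/\lambda$ lies in $[k,k+1]$, and at most one unit passes through each vertex of $[m]$.

The flows with these two properties form a polytope. Splitting each vertex and adding a return arc turns it into a polytope of circulations with integer bounds, whose vertices are integral [7]. Our flow is therefore the mean of a random integral flow, whose value $K\in\{k,k+1\}$ satisfies $EK=1/\lambda$.

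Such an integral flow consists of $K$ paths with pairwise disjoint interiors $S_1,\dots,S_K$. By Proposition 2,
$$E_\wp F=\lambda\,E\sum_{c\le K}F(S_c)\le\sum_j\lambda P(K\ge j)\,E\,F(P_j).$$
The coefficient $\lambda P(K\ge j)$ equals $\lambda$ for $j\le k$ and $1-\lambda k$ for $j=k+1$. This is the law of $J$. The matrix inequality follows from Proposition 1. ∎

Whenever $\Sigma(\wp)$ is invertible, we obtain $\Sigma(\wp_\lambda)^{-1}\preceq\Sigma(\wp)^{-1}$. The harmonic policy then has no larger asymptotic variance for any smooth function of $\theta$. Applied to the KL divergence, Proposition 3 also shows that $\wp_\lambda$ separates $\theta_0$ from each alternative at least as well as $\wp$ does.

## 5 A2: Cost (Sequences)

Our lower bounds use models with constant $X$. Most have the form
$$p_\theta(y)\propto h(y)e^{\theta\Phi(y)},\qquad\theta_0=0, \tag{2}$$
where $h$ is a product of indicators on pairs of neighboring labels and $\Phi$ is a sum of vertex and edge terms. For these, $I(S)=\operatorname{Var}E[\Phi\mid Y_S]$.

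The zeros of $h$ are harmless. Replacing each zero factor by $\delta>0$ gives a positive model whose law converges to (2) as $\delta\to0$. Since $\Phi$ is bounded, each $I(S)$ converges too. The inequalities of Definition 1 therefore pass to (2).

**Proposition 4.** *Every $\varepsilon$-universal policy at rate $\lambda$ has cost at least*
$$\varepsilon\lambda m\left(H(N)-\frac{2N}m\right).$$
*This holds even if Definition 1 is restricted to one-parameter families of stationary Markov chains.*

*Proof.* For each $\ell\ge1$ we construct a model with
$$I(S)=\sum_{(s,t)\text{ an inner gap of }S}(t-s)\,\mathbf 1\{t-s\le\ell\}. \tag{3}$$
Take labels in $\mathbb F_2[z]/(1+z+\dots+z^\ell)$, and allow the shift register transitions $Y_t=zY_{t-1}+B_t$ with $B_t\in\{0,1\}$. Put $\Phi=\sum_{t=2}^m(-1)^{B_t}$, with forbidden transitions contributing zero.

Multiplication by $z$ is invertible, so the matrix of edge weights has constant row and column sums. Thus (2) and its positive versions are homogeneous Markov chains started from their uniform stationary law. In (2) at $\theta_0$, the $B_t$ are independent fair bits, and they are jointly independent of any single $Y_s$.

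Observing $Y_S$ amounts to observing its first label and, for each inner gap $(s,t)$, the residue of
$$\sum_{u=s+1}^tB_uz^{t-u}\quad\text{modulo }1+z+\dots+z^\ell.$$
If $t-s\le\ell$, the residue determines all bits in the gap. If $t-s>\ell$, flipping any $\ell+1$ consecutive bits of the gap preserves the residue. Each bit of the gap lies in such a window, so it remains conditionally fair. Bits outside the inner gaps are also conditionally fair. Hence $E[\Phi\mid Y_S]$ is the sum of the signs in the inner gaps of length at most $\ell$, which proves (3).

Let $w_j$ be the expected number of inner gaps of length $j$ under an $\varepsilon$-universal policy. Its information in (3) is $W_\ell=\sum_{j\le\ell}jw_j$. Let $K=\lceil N\rceil\le m$. For $\ell\le K$, consider the competitor that labels $P_\ell$ with probability $\lambda\min(\ell,N)$ and nothing otherwise. It has rate $\lambda$, and $P_\ell$ has $(m-\ell)/\ell$ inner gaps on average. Therefore
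$$W_\ell\ge\varepsilon\lambda\min(\ell,N)(m-\ell).$$
Summation by parts gives
$$E|S|\ge\sum_{j\le K}w_j=\sum_{\ell<K}\frac{W_\ell}{\ell(\ell+1)}+\frac{W_K}K\ge\varepsilon\lambda\left(\sum_{\ell<K}\frac{m-\ell}{\ell+1}+\frac{N(m-K)}K\right).$$
In the parentheses, the coefficient of $m$ is $H_K-1+N/K=H(N)$. The subtracted terms total at most $K-1+N\le2N$. ∎

Combining Propositions 3 and 4,
$$H(N)-\frac{2N}m\ \le\ \frac{\text{least cost of a universal policy}}{\lambda m}\ \le\ H(N). \tag{4}$$
The two sides always differ by at most 2. For fixed $\lambda$, both tend to $H(1/\lambda)$ as $m\to\infty$.

The models in (3) have up to $2^{\lceil N\rceil}$ labels. Two labels already force a logarithmic overhead, even when the family is known.

**Proposition 5.** *Consider the stationary symmetric chain on $\{-1,1\}$ with $E\,Y_tY_{t+1}=e^{-\theta}$. Suppose $\Sigma(\wp')\ge\varepsilon\Sigma(\wp)$ for all $\theta>0$ and all $\wp$ of rate $\lambda$. Then $\wp'$ has cost at least $\frac13\varepsilon\lambda(m-\ell)\log\ell$ for every integer $1\le\ell\le N$.*

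*Proof.* Only inner gaps carry information, and one of length $j$ carries $g_\theta(j)=j^2/(e^{2\theta j}-1)$. For every $j$ we have $\int_0^\infty\theta g_\theta(j)\,d\theta=\pi^2/24$. Hence
$$\int_0^\infty\theta\,\Sigma(\wp')\,d\theta\le\frac{\pi^2}{24}E_{\wp'}|S|.$$

For $1/(2\ell)\le\theta\le1/2$, take $j=\lceil1/(2\theta)\rceil\le\ell$, so that $y=2\theta j\in[1,2]$. On this interval the convex function $(e^y-1)/y^2$ is at most $e-1$. The competitor that labels $P_j$ with probability $\lambda j$ thus has information
$$\lambda(m-j)g_\theta(j)\ge\frac{\lambda(m-\ell)}{4(e-1)\theta^2}.$$
Multiply by $\varepsilon\theta$, integrate over this range, and use $6/(\pi^2(e-1))>1/3$. ∎

## 6 A3: Universality (Graphs)

Now let the labels sit on the vertices of a graph $G=(V,E)$, with $p_\theta(Y\mid X)$ proportional to a product of positive vertex and edge potentials. Define universality over this class of models. Let $c(G,\lambda)$ be the least cost of a universal policy at rate $\lambda$. Let $\kappa(s)$ be the least number of vertices whose removal leaves only components with fewer than $s$ vertices.

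**Proposition 6.** *For every graph,*
$$\kappa(\lceil1/\lambda\rceil)\le c(G,\lambda)\le4\lambda\sum_{1\le s\le1/\lambda}\kappa(s).$$

*Proof.* Let $C$ be connected with $|C|\ge1/\lambda$. In (2), force all labels in $C$ to equal one sign $\Phi$. Then $I(S)=\mathbf 1\{S\cap C\ne\emptyset\}$. Labeling one uniform vertex of $C$ has rate $\lambda$ and information 1. A universal policy must therefore meet every such $C$ almost surely, which gives the lower bound.

For the upper bound, let $M(A)=I(V)-I(V\setminus A)$. This is the expected information in $p_\theta(Y_A\mid Y_{V\setminus A},X)$. That conditional law factors over the components of $A$, so $M$ is additive over components. It is also nondecreasing.

Choose $q$ with $2^q\le1/\lambda<2^{q+1}$. For $0\le i\le q$, let $R_i$ attain $\kappa(2^i)$ and put $V_i=R_i\cup\dots\cup R_q$. Then $V_0=V$. The policy $\wp'$ draws a uniform $U\in(0,1)$ and labels $V_i$ for the least $i$ with $U\le\lambda2^{i+1}$. Since $\kappa$ is nonincreasing, its cost is at most
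$$\sum_{i\le q}\lambda2^{i+1}\kappa(2^i)\le4\lambda\sum_{s\le2^q}\kappa(s).$$
For $i<q$ and a component $C$ of $G-V_{i+1}$, put $\Delta_{i,C}=M(C)-M(C\setminus V_i)\succeq0$. By additivity,
$$\Sigma(\wp')=I(V_q)+\sum_{i<q}\sum_C\lambda2^{i+1}\Delta_{i,C}.$$

Let $S$ be drawn from a policy of rate $\lambda$. Start with $T=V_q$. For $i=q-1,\dots,0$, add $C\cap V_i$ to $T$ for each component $C$ of $G-V_{i+1}$ that meets $S$. At that moment $C$ is a component of $G-T$, because every earlier component containing it also met $S$. At the end $T\supseteq S$, so
$$I(S)\preceq I(T)=I(V_q)+\sum_{i<q}\sum_C\mathbf 1\{S\cap C\ne\emptyset\}\Delta_{i,C}.$$
Taking expectations and using $P(S\cap C\ne\emptyset)\le\lambda|C|\le\lambda2^{i+1}$ finishes the proof. ∎

A tree has $\kappa(s)\le|V|/s$: root it, and repeatedly remove a lowest vertex whose remaining subtree has at least $s$ vertices. The overhead on trees is therefore at most $4H(1/\lambda)$.

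More generally, $c(G,\lambda)/|V|\to0$ uniformly over a family of graphs as $\lambda\to0$ if and only if $\kappa(s)/|V|\to0$ uniformly as $s\to\infty$. The latter condition says that the family is hyperfinite.

## 7 A4: Cost (Grids)

On grids the overhead is a power of $1/\lambda$, even if a constant fraction of the information would suffice.

**Proposition 7.** *Let $d\ge2$, let $\lambda=1/k$ for an integer $k\ge2$, and put $s_0=\lceil2k\log k\rceil$. On the torus $\mathbb Z_L^d$ with $L\ge s_0$,*
$$\tfrac12\lambda^{1/d}\le\frac{c(G,\lambda)}{|V|}\le32d\,\lambda^{1/d}.$$
*Every $\varepsilon$-universal policy has cost at least $\frac12(\varepsilon-\lambda)s_0^{-1/d}|V|$.*

*Proof.* Let $s\le L$ and $a=\lfloor s^{1/d}\rfloor$. Represent coordinates by $0,\dots,L-1$, and remove every vertex with a coordinate divisible by $a$. The remaining components have at most $(a-1)^d<s$ vertices. Hence $\kappa(s)\le2d|V|/a\le4d|V|s^{-1/d}$. Since $\sum_{s\le k}s^{-1/d}\le2k^{1-1/d}$, Proposition 6 gives the upper bound.

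Next let $C$ be a component of $G-S$ with $|C|<s$, and let $\pi_iC$ be its projection along the $i$-th axis. No axis-parallel line lies inside $C$. So each line in direction $e_i$ that meets $C$ contains some $v\in C$ with $v+e_i\in S$. The Loomis–Whitney inequality $|C|^{d-1}\le\prod_i|\pi_iC|$ [11] and the AM–GM inequality show that there are at least $d|C|s^{-1/d}$ such pairs $(v,i)$. There are at most $d|S|$ such pairs over all components. Consequently
$$|S|+\#\{\text{vertices in components of }G-S\text{ of size}<s\}\le2s^{1/d}|S|. \tag{5}$$
This gives $\kappa(k)\ge\frac12k^{-1/d}|V|$, and hence the lower bound on $c(G,\lambda)$.

Finally, let $S$ be drawn from an $\varepsilon$-universal policy. Color the vertices independently and uniformly with $k$ colors, and call a set *colorful* if it contains every color. A fixed set of size at least $s_0$ fails to be colorful with probability at most $ke^{-s_0/k}\le\lambda$. Let $B(S)$ count the vertices that lie in no colorful component of $G-S$. By (5), some coloring satisfies
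$$E\,B(S)\le2s_0^{1/d}E|S|+\lambda|V|.$$
Fix that coloring. It remains to prove $E\,B(S)\ge\varepsilon|V|$, which is trivial if a color is unused.

Otherwise, introduce a sign $\xi_{z,C}$ for each vertex $z$ and each colorful connected set $C\ni z$. Store a copy of it in the label of every vertex of $C$. In (2), let $h$ force neighboring copies to agree, and put
$$\Phi=\sum_z\prod_C\xi_{z,C}.$$
The term indexed by $z$ is a function of $Y_z$, and at $\theta_0$ the signs are independent and fair.

Given $Y_S$, that term is known if $S$ meets every colorful connected set containing $z$. Otherwise it has conditional mean zero. Thus $I(S)=B(S)$. Labeling a uniformly chosen color class has rate $\lambda$ and information $|V|$, so $E\,B(S)\ge\varepsilon|V|$. ∎

For fixed $\varepsilon<1$, a factor of order $(\log k)^{1/d}$ remains between our upper and lower bounds.

## 8 A5: Tradeoff

We return to sequences. Apply $\wp_\lambda$ with probability $\varepsilon$, and otherwise label nothing. Since $I(\emptyset)\succeq0$, this thinned policy is $\varepsilon$-universal at cost $\varepsilon\lambda mH(N)$. By Proposition 4, this tradeoff is optimal as $m\to\infty$.

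The choice $\varepsilon=1/H(N)$ has rate $\lambda$ and so stays within the budget. Its asymptotic covariance is at most $H(N)$ times that of any policy of the same rate, including one chosen with knowledge of $\theta_0$. For sequences of at most 30 tokens, this factor is below 4 at every rate.

The usual policies have much weaker guarantees. Take $\lambda=1/k$ with $k\ge2$, and let $m\to\infty$.

| Policy of rate $1/k$ | Best guarantee $\varepsilon$ |
|---|---|
| Fixed period $k$ | $0$ |
| One contiguous window per sequence, including all-or-nothing labeling | at most $1/k$ |
| Independently chosen tokens | at most $1/k$ |
| Thinned harmonic policy | $1/H_k$, which is optimal |

The first three rows follow from (3). For $\ell=1$, a fixed period has information 0 and independent tokens have $\lambda^2(m-1)$, while all-or-nothing labeling has $\lambda(m-1)$. For $\ell=k$, a single window has information at most $\lambda m$, while $P_k$ has $m-k$. At a labeling rate of 1%, the thinned harmonic policy guarantees over 19% of any competitor's information, and the others guarantee at most 1%.

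## 9 A6: Practical Algorithms

A practitioner may prefer unequal rates $\lambda_1,\dots,\lambda_m\in(0,1]$, for example to favor rare words. Let $\Lambda=\sum_t\lambda_t$. The following procedure is Madow's systematic sampling [12] with a random step.

1. Lay intervals of lengths $\lambda_1,\dots,\lambda_m$ end to end on $(0,\Lambda]$.
2. Draw $U,U'$ independently and uniformly from $(0,1)$. If $U>\Lambda$, label nothing.
3. Otherwise, label each token whose interval contains a point of $U(U'+\mathbb Z)$.

**Proposition 8.** *This policy labels token $t$ with probability*
$$\lambda_t\left(1+\log\frac{\min(1,\Lambda)}{\lambda_t}\right).$$
*In every chain model, its information dominates that of every policy with $P(t\in S)\le\lambda_t$ for all $t$. The same holds when the rates and the competitor depend on $X$, provided $S$ is independent of $Y$ given $X$ and $P(t\in S\mid X)\le\lambda_t(X)$.*

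*Proof.* The labeling probability is $\int_0^{\min(1,\Lambda)}\min(1,\lambda_t/u)\,du$, which has the stated value.

Let $F$ be a chain functional and $K$ a positive integer. Replace token $t$ by $\lceil K\lambda_t\rceil$ consecutive copies. Evaluate $F$ on a set of copies through the tokens they represent. This is again a chain functional, with zero contribution from gaps between copies of one token.

A competitor that selects a uniform copy of each $t\in S$ has rate $1/K$. By Proposition 3, it is dominated by the harmonic policy on the copies. Realize that policy with period $J=\lceil KU\rceil$ and start $\lceil JU'\rceil$.

Divide positions by $K$ and let $K\to\infty$. The block boundaries converge to the interval endpoints, and the points of the progression converge to $UU'+iU$, $i\ge0$. Almost surely $U\ne\Lambda$ and none of these points is an endpoint. The selected tokens therefore eventually coincide with those of the procedure, and the inequality passes to the limit.

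For dependence on $X$, apply this to $v^\top I(S\mid x)v$ for each $x$ and average. ∎

Once the rates are chosen, then, no further modeling is needed to decide which tokens to label together, at a logarithmic price. For stationary HMMs the total budget alone suffices.

**Proposition 9.** *Let $m\ge2$, $b\ge0$ and $\lambda=\min\{1,(b+1)/(m-1)\}$. Label according to $\wp_\lambda$, and also label tokens $1$ and $m$. In every homogeneous HMM that is stationary under $\theta_0$, this policy dominates every policy of cost at most $b$.*

*Proof.* If $S$ contains $1$ and $m$, then
$$p_\theta(Y_S,X)=p_\theta(Y_1,X_1)\prod_{(s,t)\text{ an inner gap}}p_\theta(Y_t,X_{s+1},\dots,X_t\mid Y_s).$$
The scores of the factors are uncorrelated. By stationarity, $I(S)$ then depends only on the multiset of inner gap lengths.

Given a competitor's set $S$, identify $1$ with $m$ to form a cycle of length $m-1$. Rotate the image of $S\cup\{1,m\}$ uniformly to obtain $S'\subseteq[m-1]$. Since $|S'|\le|S|+1$, the set $S'$ has rate $\lambda$.

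The inner gap lengths of $S'\cup\{1,m\}$ are those of $S\cup\{1,m\}$, with at most one split in two. By monotonicity, $I(S)\preceq I(S'\cup\{1,m\})$. The map $A\mapsto v^\top I(A\cup\{1,m\})v$ is a chain functional: each gap contributes the sum over the pieces into which $1$ and $m$ cut it. Proposition 3 applies. ∎

All policies considered here are fixed before any label is seen. We do not know whether the harmonic policy also dominates annotators who choose each query using the labels already revealed in the same sequence, subject to $P(t\in S\mid X,Y)\le\lambda$.
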